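# Optimal Tail Layers on Finite Mixtures of Gaussian-Base Spline Flows Miss the Multivariate-*t* Tail Index by *d* − 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of normalizing flows can be adapted to heavy-tailed posteriors by ending each component with a coordinate-wise tail layer. We determine what this design achieves when the layers are arbitrary monotone maps and the ELBO is optimized exactly. Let the posterior be a multivariate $t$ with $\nu$ degrees of freedom in dimension $d\ge2$. For finite mixtures of tail-independent components, which include Gaussian-base spline flows of any depth, every optimum has tail index $\nu+d-1$ instead of $\nu$. The slope estimator of Han, Hwang and Chang converges to the same wrong value.

For a spherical $t$ and product components, we also locate the change of slope. The least KL error with $K$ components is $\exp(-\pi\sqrt{2\nu K}+O(\log K))$, and Gaussian components already attain this rate. Suppose the $K$th component lowers the error by a factor of at least $1+1/K$, as it does when $K$ is selected by a small linear penalty. Then the marginal tails of the optimum equal $r^{-\nu}\min\{1,(r_K/r)^{d-1}\}$ for all $r\ge1$, up to factors polynomial in $K$, where $r_K=\exp(\pi\sqrt{2K/\nu})$.

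## 1 Introduction

Bayesian posteriors often have polynomial tails. In conjugate linear regression with unknown variance, for example, the coefficients follow a multivariate $t$ distribution. The tail index decides which posterior moments exist and how likely extreme parameter values are.

Variational inference (VI) replaces the posterior $p$ by a tractable law $q$ that maximizes the evidence lower bound (ELBO), or equivalently minimizes $\mathrm{KL}(q\|p)$. A Lipschitz flow on a Gaussian base cannot have polynomial tails. The StiCTAF method of Han et al. (2025) therefore combines a truncated stick-breaking Gaussian mixture, a spline backbone, and a coordinate-wise tail transform for each component. The transforms are calibrated from the log-log slope of $p$ along rays.

Several improvements suggest themselves. One could let the ELBO choose the tails, allow arbitrary monotone transforms, deepen the backbone, or add components. We show that on a multivariate $t$, all of these together leave the tail index at the value returned by the slope estimator, and that this value is wrong. The extremes of the target involve all coordinates at once. The extremes of the variational family involve one coordinate at a time, so the ELBO sees the far tail of $p$ only near the axes.

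Our contributions are threefold. First, for targets with a regular power-law score and finite mixtures of tail-independent components, we prove that every stationary point over free tail layers overshoots the tail index by exactly $d-1$. Second, for the spherical $t$ and polynomially tail-independent components, we bound the fitted tail from both sides at every radius. Unless some component has negligible weight, its slope changes where the tail probability of the target equals the KL error. Third, for the spherical $t$ and product components, we find the optimal error with the sharp constant in the exponent, which makes that radius explicit.

### 1.1 Related Works

One line of work asks which tails a flow can represent. Jaini et al. (2020) and Liang et al. (2022) prove barriers for Lipschitz maps, and Tam et al. (2026) study the Jacobian norms that a transport map needs. Hickling & Prangle (2024) avoid the Lipschitz barrier with a final coordinate-wise layer. Such a layer can represent the correct marginal tails. Our question is which tails the objective selects.

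A second line studies the bias of VI optima. Margossian & Saul (2025) give symmetry conditions for recovering means and correlations. Plummer (2026) explains why mean-field VI can distort joint tail probabilities while fitting marginal ones well. Our results show that far enough out, the marginal tails fail too. The first-variation formula we start from is the Stein identity of Liu & Wang (2016), restricted to coordinate-wise perturbations. For a single product component it is the classical mean-field equation. The new step is to extract the tail from it for mixtures with dependent components.

A third line concerns approximation rates. Root-exponential rates go back to Newman (1964), and Braess & Hackbusch (2005) treat exponential sums. The closest result is in *Sharp Gaussian Approximation on the Line* (2026): the best uniform error of $N$ Gaussians for $(1+x^2)^{-\beta/2}$ is $\exp(-\pi\sqrt{\beta N}+O(\log N))$. Our upper bound adapts classical tools to KL, with the tapered nodes described by Trefethen et al. (2021). Our lower bound covers a nonparametric class, because every marginal of every component is free. Obtaining mixture lower bounds from the rank of a moment matrix is an idea used by Ma et al. (2024) for Gaussian location mixtures.

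## 2 Theoretical Background

Throughout, $d\ge2$, $\nu>0$ and $s=\nu+d$. The *directional tail index* of $X$ along a unit vector $u$ is
$$-\lim_{r\to\infty}\frac{\log\Pr(\langle u,X\rangle>r)}{\log r}.$$
It agrees with the index of Han et al. (2025, Definition 2.2) whenever theirs is defined. The *spherical* $t$ has density proportional to $(\nu+|x|^2)^{-s/2}$.

### 2.1 Variational Inference with Tail Layers

A *tail layer* is a map $T(x)=(T_1(x_1),\dots,T_d(x_d))$ with every $T_i$ nondecreasing. We place it last, as Hickling & Prangle (2024) do. A free tail layer can produce any marginals, so the base and backbone matter only through their copula.

For a set $\mathcal C$ of copulas, let $\mathcal Q_K(\mathcal C)$ consist of the mixtures $q=\sum_{k=1}^K\omega_kq_k$. Here $q_k$ is the law of $T^{(k)}(U^{(k)})$, where $T^{(k)}$ is a tail layer on $(0,1)^d$ and the law of $U^{(k)}$ lies in $\mathcal C$. The weights are unrestricted, which covers every truncated stick-breaking scheme. Put
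$$\varepsilon_K=\inf_{q\in\mathcal Q_K(\mathcal C)}\mathrm{KL}(q\|p).$$

**Definition 2.1 (Layer-stationarity).** A law $q$ with $\mathrm{KL}(q\|p)<\infty$ is *layer-stationary* if the following holds for every $i$ and every $\psi\in C_c^\infty(\mathbb R)$. When $X\sim q$ and $q^t$ is the law of $X+t\psi(X_i)e_i$, the derivative of $\mathrm{KL}(q^t\|p)$ vanishes at $t=0$.

For small $|t|$ this perturbation is a tail layer, and the derivative exists for all targets considered below (Lemma A.1). Hence every finite-KL minimizer over a family with free final tail layers is layer-stationary, whether or not the base and backbone are also trained.

**Proposition 2.1 (Existence).** If $\mathcal C$ is weakly closed and $\varepsilon_K<\infty$, the infimum is attained.

### 2.2 Tail Independence in Normalizing Flows

**Definition 2.2 (Tail independence).** For a copula with random vector $U$, set
$$J(u)=\max_{i\ne j}\Pr\big(U_i\notin[u,1-u],\ U_j\notin[u,1-u]\big).$$
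The copula is *tail independent* if $J(u)=o(u)$ as $u\to0$. For $B\ge4$ and $0<\delta\le1$, let $\mathcal C(B,\delta)$ be the set of copulas with $J(u)\le Bu^{1+\delta}$ for all $u\in(0,1]$.

The independence copula belongs to every $\mathcal C(B,\delta)$. The next statement slightly extends the classical tail independence of Gaussian vectors (Sibuya, 1960).

**Proposition 2.2 (Spline flows).** Let $W$ be a nondegenerate Gaussian vector. Let $f(w)=Aw+b(w)$ with $A$ invertible and $b$ bounded, and suppose $f(W)$ has a density. Then its copula lies in some $\mathcal C(B,\delta)$.

A spline layer that is the identity outside a bounded interval moves each point a bounded distance. Every finite composition of such layers with invertible affine layers therefore has the form $Aw+b(w)$. This includes the backbone of StiCTAF.

## 3 Main Results

### 3.1 Tail Index at the Optimum

Fix a center $\mu$, a vector $v\ne0$ and an integer $j\ge1$. Let $r_{(1)}\ge r_{(2)}\ge\cdots$ be the ordered magnitudes of $n$ independent Student-$t$ draws. The estimator of Han et al. (2025), in the form analyzed in their appendix, is
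$$\hat\xi=-1-\frac1j\sum_{i=1}^j\frac{\log p(\mu+r_{(i)}v)-\log p(\mu+r_{(j+1)}v)}{\log r_{(i)}-\log r_{(j+1)}}.$$

**Assumption 3.1 (Regular power-law score).** The density $p$ is positive and $C^1$, it satisfies $|\nabla\log p(x)|\le C_0/(1+|x|)$, and $x\cdot\nabla\log p(x)\to-(\nu+d)$ as $|x|\to\infty$.

Every nondegenerate multivariate $t_\nu$ satisfies this assumption.

**Theorem 3.1 (Exact tail index).** Under Assumption 3.1:

(a) Every directional tail index of $p$ equals $\nu$.

(b) $\hat\xi\to\nu+d-1$ almost surely as $n\to\infty$.

(c) If $q$ is a layer-stationary finite mixture whose components have tail-independent copulas, then $q(\|X\|_\infty>r)$ is regularly varying with index $-(\nu+d-1)$.

In particular, $q(\langle u,X\rangle>r)\le r^{-(\nu+d-1)+o(1)}$ in every direction. The exponent depends neither on the number of components nor on the depth of the spline backbone.

Parts (a) and (b) also show that the consistency theorem of Han et al. (2025) fails for $d\ge2$ under their definition of the directional index. Their estimator measures the decay of the density along a ray, which differs from the decay of a projection by $d-1$ powers of $r$ here. One can correct it by hand, but by (c) the resulting fit is not an ELBO optimum over free tail layers.

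### 3.2 Tail Profile

A tail index does not say where the error begins. The next result compares the fitted tail with the broken power law
$$M_\rho(r)=r^{-\nu}\min\{1,(\rho/r)^{d-1}\}.$$
Call $K\ge2$ *effective* if $\varepsilon_{K-1}\ge(1+1/K)\,\varepsilon_K$.

**Theorem 3.2 (Tail profile).** Let $p$ be the spherical $t$. There are positive constants $\varepsilon_0,c,C$, depending only on $\nu,d,B,\delta$, such that the following holds.

Let $q$ be a layer-stationary mixture with component copulas in $\mathcal C(B,\delta)$ and smallest weight $\tau>0$. Suppose $\varepsilon=\mathrm{KL}(q\|p)\le\varepsilon_0$, and put $\rho=\varepsilon^{-1/\nu}$. Then for every coordinate, both signs, and all $r\ge1$,
$$c\,M_\rho(r)\ \le\ q(\pm X_i>r)\ \le\ C(1+\varepsilon/\tau)^C M_\rho(r).$$
If, in addition, $q$ minimizes KL over $\mathcal Q_K(\mathcal C)$ for some $\mathcal C\subseteq\mathcal C(B,\delta)$ and $K$ is effective, then $1+\varepsilon/\tau\le CK\log(K/\varepsilon)$.

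Thus, up to this factor, the optimum follows the target until the tail probability falls to $\varepsilon$, and then turns onto the wrong slope.

### 3.3 Number of Components

We now take $\mathcal C$ to contain only the independence copula. Each component is then an arbitrary product law. This is the family obtained from diagonal Gaussian components and free tail layers when coordinates are not mixed.

**Theorem 3.3 (Sharp rate).** For the spherical $t$ and product components,
$$\varepsilon_K=\exp\big(-\pi\sqrt{2\nu K}+O(\log K)\big),$$
with an implied constant depending on $\nu$ and $d$. Mixtures of centered isotropic Gaussians attain the upper bound. The lower bound also holds for squared Hellinger distance, and hence for forward KL.

For this target, the best possible tail layers therefore improve on plain Gaussian components by at most a polynomial factor in a root-exponential error.

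**Corollary 3.1 (Explicit horizon).** In the setting of Theorem 3.3, put $r_K=\exp(\pi\sqrt{2K/\nu})$. There is $C=C(\nu,d)$ such that, for all large effective $K$, every minimizer $q$ satisfies
$$K^{-C}M_{r_K}(r)\le q(\pm X_i>r)\le K^CM_{r_K}(r)\qquad\text{for all }r\ge1.$$
The left inequality holds for all large $K$. Moreover:

- Every large $K$ has an effective $K'\in[K-C\sqrt K\log K,\,K]$ with $\varepsilon_{K'}=(1+o(1))\varepsilon_K$.
- For small $\lambda>0$, every minimizer of $\varepsilon_K+\lambda K$ is effective.

## 4 Examples

### 4.1 Normal-Inverse-Gamma Regression

Under the conjugate prior, the marginal posterior of $d$ regression coefficients is a multivariate $t$. If $\nu=3$ and $d=20$, it has no third absolute moment. Every fit covered by Theorem 3.1(c) has tail index $22$.

Importance weighting inherits the problem. With $A=\{\|x\|_\infty>r\}$, the Cauchy–Schwarz inequality gives
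$$\int p^2/q\ \ge\ p(A)^2/q(A)=r^{\,d-1-\nu+o(1)}.$$
The weights $p/q$ therefore have infinite variance whenever $d>\nu+1$.

This does not conflict with the accurate index estimate that Han et al. (2025) report. Their test target is a product, so its slope along an axis is the slope of a marginal density.

### 4.2 Multimodal Targets

A finite mixture of multivariate $t$ laws satisfies Assumption 3.1, with $\nu$ the smallest number of degrees of freedom. Indeed, its score is a weighted average of the component scores, and the weights of the lighter components vanish at infinity. Theorem 3.1 thus applies however well the modes are covered.

### 4.3 Tail-Dependent Components

Tail independence cannot be dropped, since $q=p$ is layer-stationary. Strong tail dependence can reverse the direction of the error.

**Proposition 4.1.** For the spherical $t$, every layer-stationary $q$ satisfies
$$c_q\,r^{-(\nu+d-1)}\le q(\|X\|_\infty>r)\le C_q\,r^{-\nu/d},\qquad r\ge1,$$
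for some positive $c_q,C_q$. Both $\nu+d-1$ and $\nu/d$ occur as tail indices of layer-stationary laws.

## 5 Conclusion

For multivariate-$t$ posteriors, free tail layers on finitely many tail-independent components lead the ELBO to the index $\nu+d-1$. For a spherical target, product components and effective $K$, adding components postpones the error to radius $\exp(\pi\sqrt{2K/\nu})$, up to polynomial factors. A stationary finite mixture with the correct index needs a tail-dependent component, which a radial transport can supply (Ghafourpour et al., 2026). We have not determined the sharp rate for dependent components, or the matching upper profile at non-effective $K$.

## A Theoretical Details

Constants $c,C>0$ may change from line to line. Write $H^2=\int(\sqrt q-\sqrt p)^2$. We use the standard facts that $H^2$ is at most either KL divergence, and that
$$\big|\sqrt{q(A)}-\sqrt{p(A)}\big|\le H\quad\text{for every event }A.\tag{1}$$

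### A.1 Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* A minimizing sequence has bounded KL and is therefore tight. Pass to a subsequence along which the weights and copulas converge.

Each component with positive limiting weight is tight. Along a further subsequence, its marginal quantile functions converge at the continuity points of nondecreasing limits. Realize the convergence of the copulas almost surely. Their marginals are uniform, so the limit vector avoids the discontinuities almost surely, and the transformed vectors converge. The weak limit lies in $\mathcal Q_K(\mathcal C)$, and KL is weakly lower semicontinuous. ∎

*Proof of Proposition 2.2.* Shift and rescale the coordinates of $Z=f(W)$ so that $|Z_i-G_i|\le m$, where $G$ is Gaussian with standard marginals and absolute correlations at most $\varrho<1$. The uniform variable $U_i$ associated with $Z_i$ lies between $\Phi(G_i-2m)$ and $\Phi(G_i+2m)$.

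Put $t=\Phi^{-1}(1-u)$. If $U_i,U_j\notin[u,1-u]$, then $\max_\pm|G_i\pm G_j|\ge2(t-2m)$. Both $G_i\pm G_j$ have variance at most $2(1+\varrho)$. Hence, as $u\to0$,
$$J(u)\le4\exp\Big(-\frac{(t-2m)^2}{1+\varrho}\Big)=u^{2/(1+\varrho)+o(1)}.\qquad∎$$

### A.2 The First-Order Condition

Let $f_i$ be the $i$th marginal density of $q$, and define
$$R(r)=\sum_{i=1}^dq(|X_i|>r),\qquad a(r)=-\frac{rR'(r)}{R(r)}.$$

**Lemma A.1.** Under Assumption 3.1, the derivative in Definition 2.1 exists. If $q$ is layer-stationary, each $f_i$ is positive and absolutely continuous, and
$$(\log f_i)'(x)=\mathbb E_q[\partial_i\log p(X)\mid X_i=x]\quad\text{a.e.},\tag{2}$$
$$(1+a(r))R(r)=\sum_i\mathbb E_q\big[-X_i\partial_i\log p(X);\ |X_i|>r\big].\tag{3}$$

*Proof.* For small $|t|$, a change of variables gives
$$\mathrm{KL}(q^t\|p)-\mathrm{KL}(q\|p)=-\mathbb E_q\log(1+t\psi'(X_i))-\mathbb E_q\log\frac{p(X+t\psi(X_i)e_i)}{p(X)}.$$
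The score is bounded, so the derivative at zero exists and equals $-\mathbb E_q[\psi'(X_i)+\psi(X_i)\partial_i\log p(X)]$.

Let $g_i$ be the right side of (2). Then $|g_i(x)|\le C_0/(1+|x|)$. Stationarity says that $f_i'=g_if_i$ in distributions. Thus $f_i$ has the absolutely continuous version $f_i(0)\exp\int_0^xg_i$, which proves (2).

The derivative $(xf_i)'=(1+xg_i)f_i$ is integrable. So $xf_i(x)$ has limits at $\pm\infty$, and these vanish because $f_i$ is integrable. Integrating over $|x|>r$ and summing over $i$ gives (3). ∎

We also need a bound on joint exceedances. Let $u_k(r)=q_k(\|X\|_\infty>r)$. Since tail layers are monotone, $|X_i|>r$ implies $U_i\notin[u_k(r),1-u_k(r)]$ almost surely in component $k$. Writing $J_k$ for the function $J$ of that component, we get, for $i\ne j$,
$$q(|X_i|>r,\ |X_j|>r)\le\sum_k\omega_kJ_k(u_k(r)),\qquad\sum_k\omega_ku_k(r)\le R(r).\tag{4}$$

### A.3 Proof of Theorem 3.1

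(a) Integrating the radial derivative gives $p(x)=|x|^{-s+o(1)}$, uniformly in direction. The half-space $\{\langle u,x\rangle>r\}$ contains the open ball of radius $r$ about $2ru$ and lies in $\{|x|>r\}$. Both sets have probability $r^{-\nu+o(1)}$.

(b) By the mean value theorem, each quotient in $\hat\xi$ equals $(x-\mu)\cdot\nabla\log p(x)$ at some $x=\mu+rv$ with $r\ge r_{(j+1)}$. Since $r_{(j+1)}\to\infty$ almost surely, each quotient tends to $-s$.

(c) Fix $\eta\in(0,1)$. By (2), $f_i(\eta x)\le\eta^{-C_0}f_i(x)$, so $R(\eta r)\le\eta^{1-C_0}R(r)$. There are finitely many components, so (4) and tail independence give
$$q(|X_i|>\eta r,\ |X_j|>\eta r)=o(R(\eta r))=o(R(r)).\tag{5}$$

On the set where $|x_i|>r$ and $\max_{j\ne i}|x_j|\le\eta r$, Assumption 3.1 gives, uniformly,
$$-x_i\partial_i\log p=-x\cdot\nabla\log p+\sum_{j\ne i}x_j\partial_j\log p=s+o(1)+O(\eta).$$
On the rest of $\{|x_i|>r\}$, the integrand in (3) is bounded by $C_0$, and the probability is $o(R(r))$ by (5). Hence $1+a(r)=s+o(1)+O(\eta)$.

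Letting $\eta\to0$ yields $a(r)\to s-1$. Consequently, for each $b>0$,
$$\frac{R(br)}{R(r)}=\exp\Big(-\int_r^{br}a(t)\frac{dt}t\Big)\to b^{-(s-1)}.$$
Finally, (5) and Bonferroni's inequality give $q(\|X\|_\infty>r)\sim R(r)$. ∎

### A.4 Proof of Theorem 3.2

For the spherical $t$,
$$-x_i\partial_i\log p(x)=\frac{s\,x_i^2}{\nu+|x|^2}\in[0,s].$$

*Step 1 (Bounds valid for every layer-stationary law).* By (2), for $0<\eta\le1$,
$$q(\pm X_i>\eta r)\le\eta^{1-s}\,q(\pm X_i>r).\tag{6}$$
If exactly $m\ge1$ coordinates exceed $r$ in absolute value, they are the $m$ largest, so their squares sum to at least $(m/d)|x|^2$. The expected number of such coordinates is $R(r)$. Thus (3) gives
$$\frac sd\Big(1-\frac\nu{r^2}\Big)-1\le a(r)\le s-1.\tag{7}$$
Since $s/d-1=\nu/d$, we have $a(r)\ge\nu/(2d)$ for $r\ge r_0(\nu,d)\ge1$.

*Step 2 (The lower bound, and the upper bound for $r\le\rho$).* Theorem 3.1 shows that $\varepsilon>0$. Let $P(r)=p(X_1>r)$, so that $P(r)\asymp r^{-\nu}$ on $[1,\infty)$. Choose $\varepsilon_0$ so small that $\rho\ge r_0$ and $4\varepsilon\le P(1)$.

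By (1), $q(\pm X_i>r)\le2P(r)+2\varepsilon\le Cr^{-\nu}$ for $1\le r\le\rho$. In particular, $R(\rho)\le C\varepsilon$.

Define $r_1\ge1$ by $P(r_1)=4\varepsilon$, so $r_1\asymp\rho$. For $r\le r_1$, (1) gives $q(\pm X_i>r)\ge P(r)/4$. For $r>r_1$, (6) gives
$$q(\pm X_i>r)\ge\varepsilon(r_1/r)^{s-1}\ge cM_\rho(r).$$

*Step 3 (The upper bound for $r\ge\rho$).* Put $\Delta(r)=s-1-a(r)\in[0,s]$. By (3),
$$\Delta(r)R(r)=s\sum_i\mathbb E_q\Big[\frac{\nu+\sum_{j\ne i}X_j^2}{\nu+|X|^2};\ |X_i|>r\Big].$$
Write $z=R(r)/\tau$. Since $u_k\le R/\tau$ at every radius, (4) and (6) imply
$$q(|X_i|>\eta r,\ |X_j|>\eta r)\le BR(\eta r)\big(R(\eta r)/\tau\big)^\delta\le B\eta^{-2s}z^\delta R(r).$$
Split each expectation according to whether $\max_{j\ne i}|X_j|\le\eta r$. This gives
$$\Delta(r)\le C\big(r^{-2}+\eta^2+\eta^{-2s}z^\delta\big).$$
For $z\le1$ take $\eta=z^{\delta/(2s+2)}$, and for $z>1$ use $\Delta\le s$. Then
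$$\Delta(r)\le C\big(r^{-2}+\min\{1,z^{\delta/(s+1)}\}\big).$$

On $[\rho,\infty)$, the variable $z$ decreases and $dr/r\le(2d/\nu)|dz|/z$. Therefore
$$\int_\rho^\infty\Delta(r)\frac{dr}r\le C+C\int_0^{C\varepsilon/\tau}\min\{1,z^{\delta/(s+1)}\}\frac{dz}z\le C+C\log(1+\varepsilon/\tau).$$
For $r\ge\rho$ we conclude that
$$R(r)=R(\rho)\Big(\frac\rho r\Big)^{s-1}\exp\int_\rho^r\Delta(t)\frac{dt}t\le C(1+\varepsilon/\tau)^CM_\rho(r).$$

*Step 4 (The smallest weight).* Let $q$ be a minimizer and $K$ effective. All $K$ weights are positive, since otherwise $\varepsilon_{K-1}=\varepsilon_K$. Write $q=\tau q_k+(1-\tau)q'$ with $q'\in\mathcal Q_{K-1}(\mathcal C)$. Using $q\ge\tau q_k$ and $q\ge(1-\tau)q'$ inside the logarithm,
$$\varepsilon_K\ge(1-\tau)\varepsilon_{K-1}+\tau\log\tau+(1-\tau)\log(1-\tau)\ge(1-\tau)\varepsilon_{K-1}-\tau\log(e/\tau).$$
If $\tau\le1/(4K)$, effectiveness gives $\tau\log(e/\tau)\ge\varepsilon/(2K)$. In either case, $\tau\ge c\,\varepsilon/(K\log(K/\varepsilon))$. ∎

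### A.5 Proof of Theorem 3.3

In both halves, $L$ is a large parameter, and constants depend only on $\nu$ and $d$.

#### A.5.1 Lower Bound

Under $p$ we can write $X=e^ZW$, where $W$ is standard Gaussian and $Z$ is independent of $W$. The density of $Z$ is
$$w(z)=c\exp\big(-\nu z-\tfrac\nu2e^{-2z}\big),$$
so $w(z)\ge ce^{-\nu z}$ for $z\ge0$. Define
$$S(y)=\Pr(|W_1|>e^y),\qquad N=\Big\lfloor\frac{\nu(L-\log L)^2}{2\pi^2}\Big\rfloor,\qquad y_j=L-\pi\sqrt{2j/\nu}\quad(1\le j\le N).$$
All $y_j$ lie in $[\log L,L]$.

**Lemma A.2 (Dual functions).** There are real functions $h_1,\dots,h_N$ with
$$\int S(y_i-z)h_j(z)\,dz=\mathbf 1\{i=j\},\qquad|h_j(z)|\le L^Ce^{\nu(L-y_j)/4}e^{-\nu|z-y_j|}.$$

*Proof.* Let $\theta(y)=\nu(L-y)^2/(2\pi)$. Then $\theta(y_j)=\pi j$ and $|\theta'(y_j)|\ge\sqrt{2\nu}$. Fix $j$ and define the entire function
$$\Psi(\zeta)=\frac{(-1)^j\sin\theta(y_j+\zeta)}{\theta'(y_j)\,\zeta}\,e^{-\zeta^2}.$$
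It satisfies $\Psi(y_i-y_j)=\mathbf 1\{i=j\}$.

Put $A=e^{\nu(L-y_j)/4}$ and $\eta=\pi/4+1/L$. For real $y$ we have $|\operatorname{Im}\theta(y_j+y\pm i\eta)|=(\nu\eta/\pi)|L-y_j-y|$. Hence
$$|\Psi(y\pm i\eta)|\le CAe^{\nu|y|-y^2}.$$
Shifting the contour in $\hat\Psi(\xi)=\int\Psi(y)e^{-i\xi y}dy$ gives
$$|\hat\Psi(\xi)|\le CAe^{-\eta|\operatorname{Re}\xi|}\qquad\text{for }|\operatorname{Im}\xi|\le\nu.$$

The density $\kappa=-S'$ of $\log|W_1|$ has Fourier transform
$$\hat\kappa(\xi)=\pi^{-1/2}\,2^{-i\xi/2}\,\Gamma\big((1-i\xi)/2\big).$$
Its reciprocal is entire. By Stirling's formula, the reciprocal is at most $C(1+|\xi|)^Ce^{\pi|\operatorname{Re}\xi|/4}$ in modulus on the same strip.

Define $g$ by $\hat g=-i\xi\hat\Psi/\hat\kappa$. On the strip, $|\hat g(\xi)|\le CA(1+|\xi|)^Ce^{-|\operatorname{Re}\xi|/L}$. Inverting along $\operatorname{Im}\xi=\nu\operatorname{sgn}z$ gives $|g(z)|\le L^CAe^{-\nu|z|}$, and $g$ is real by conjugate symmetry. We have $\kappa*g=-\Psi'$, and integrating from $y$ to $\infty$ gives $S*g=\Psi$. Take $h_j(z)=g(z-y_j)$. ∎

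Now let $q$ be a mixture of $K<N$ product laws. We claim that $H\ge L^{-C}e^{-\nu L/2}$. We may assume $H\le e^{-\nu L/2}$.

Let $P_{ij}$ and $Q_{ij}$ be the probabilities of $\{|X_1|>e^{y_i},\ |X_2|>e^{y_j}\}$ under $p$ and $q$. The matrix $Q$ has rank at most $K$, while
$$P_{ij}=\int S(y_i-z)S(y_j-z)w(z)\,dz\le Ce^{-\nu(y_i+y_j)/2}.$$
By (1),
$$|P_{ij}-Q_{ij}|\le H\big(2\sqrt{P_{ij}}+H\big)\le CHe^{-\nu(y_i+y_j)/4}.$$

Choose a nonzero vector $b$ with $Qb=0$, normalized by $\max_i|b_i|e^{-\nu y_i/4}=1$. Let $j$ attain the maximum, and put $G(z)=\sum_ib_iS(y_i-z)$. Then
$$\int G^2w=b^\top(P-Q)b\le CN^2H.\tag{8}$$

Lemma A.2 gives $\int Gh_j=b_j$. For $z\le0$ we have $S(y_i-z)\le2e^{-L^2/2}$, because $y_i\ge\log L$. The negative half-line thus contributes at most $e^{CL-L^2/2}\le|b_j|/2$ to this integral. By Cauchy–Schwarz, (8) and Lemma A.2,
$$\tfrac14e^{\nu y_j/2}=\tfrac14b_j^2\le\Big(\int G^2w\Big)\Big(\int_0^\infty\frac{h_j^2}w\Big)\le L^CH\,e^{\nu(L-y_j)/2}e^{\nu y_j}.$$
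The factors involving $y_j$ cancel, which proves the claim.

We can arrange $N>K$ with $L=\pi\sqrt{2K/\nu}+O(\log K)$. Therefore $H^2\ge\exp(-\pi\sqrt{2\nu K}-C\log K)$.

#### A.5.2 Upper Bound

We use the following moment theorem (Karlin & Studden, 1966, Chapter II). If $m$ continuous functions form a Chebyshev system on a compact interval, then every finite positive measure there has the same $m$ integrals as some positive measure with at most $m/2+1$ atoms. Exponentials with distinct real exponents form such a system.

*Step 1 (Construction).* Write $p(x)=F(\nu/2+|x|^2)$, where
$$F(\zeta)=c\int_0^\infty e^{-t\zeta}\,t^{s/2-1}e^{-\nu t/2}\,dt.$$
Then $F(\zeta)\le C\zeta^{-s/2}$ for $\zeta>0$, and $F(\zeta)\ge c\zeta^{-s/2}$ for $\zeta\ge\nu/2$. Let $F_0$ be the same integral restricted to $[e^{-2L},T]$. For $T$ large enough, $0\le F-F_0\le Ce^{-sL}$ on $[0,\infty)$.

Put
$$n=\Big\lceil\frac{\nu(L+\log L)^2}{\pi^2}\Big\rceil,\qquad v_j=L-\pi\sqrt{j/\nu}\quad(0\le j\le n),$$
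so that $v_n\le-\log L$. The moment theorem gives $F_1(\zeta)=\sum_km_ke^{-t_k\zeta}$ with $m_k>0$, $t_k\ge e^{-2L}$ and at most $n/2+2$ terms, which agrees with $F_0$ at $0$ and at every $e^{2v_j}$.

We have $F_1(\zeta)\le C\zeta^{-s/2}$ for all $\zeta>0$:

- Below the smallest node, use $F_1\le F_0(0)\le C$.
- Between nodes, use monotonicity and the bounded ratio of consecutive nodes.
- Above $e^{2L}$, use $F_1(\zeta)\le F_1(e^{2L})\exp(1-\zeta e^{-2L})$.

*Step 2 (Interpolation error).* Let $\gamma=(1-1/L)^{-1}$ and $E(y)=e^{sy}(F_0-F_1)(e^{2y})$. On the strip $|\operatorname{Im}y|\le\pi/(4\gamma)$ we have $\operatorname{Re}e^{2y}\ge|e^{2y}|/L$. Since $|F_l(\zeta)|\le F_l(\operatorname{Re}\zeta)$ for $l=0,1$, it follows that $|E|\le CL^{s/2}$ there.

The function $\tanh\gamma(y-v_j)$ vanishes in the strip only at $v_j$, and it has modulus one on the boundary and at infinity. Divide $E$ by the product of these functions and apply the maximum principle for bounded analytic functions on a strip. For real $y$ this gives
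$$|E(y)|\le CL^{s/2}\exp\Big(-\sum_{j=0}^n\phi(y-v_j)\Big),\qquad\phi(t)=\min\{\log L,\,-\log|\tanh\gamma t|\}.$$
The function $\phi$ is even and unimodal, and $\int\phi=\pi^2/4-O(1/L)$.

As a function of real $j$, the summand has total variation at most $2\log L$. With the node density $D(v)=2\nu(L-v)/\pi^2$, we therefore have
$$\sum_j\phi(y-v_j)\ge\int_{v_n}^L\phi(y-v)D(v)\,dv-2\log L.$$

Let $\frac12\log(\nu/2)\le y\le L$. Since $D$ is affine and $\phi$ is even, the integral over the whole line is $D(y)\int\phi=\nu(L-y)/2-O(1)$. The part with $v>L$ is negative. The part with $v<v_n$ is $O(1)$, because $\phi(t)\le Ce^{-2t}$ for $t\ge1$. Hence, in this range,
$$\Big|\frac{F_1(e^{2y})}{F(e^{2y})}-1\Big|\le C|E(y)|+Ce^{-s(L-y)}\le L^Ce^{-\nu(L-y)/2}.$$
For $y>L$, the left side is at most $C$.

*Step 3 (KL error).* The function $\tilde q(x)=F_1(\nu/2+|x|^2)$ is an unnormalized mixture of centered isotropic Gaussians. Under $p$, the variable $Y=\frac12\log(\nu/2+|X|^2)$ satisfies $\Pr(Y>y)\le Ce^{-\nu y}$. Therefore
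$$\chi:=\int(\tilde q/p-1)^2p\le L^Ce^{-\nu L}\,\mathbb E[e^{\nu Y};Y\le L]+C\Pr(Y>L)\le L^Ce^{-\nu L}.$$
We have $|\int\tilde q-1|\le\sqrt\chi$, and KL is at most the chi-squared divergence. So $q=\tilde q/\int\tilde q$ satisfies $\mathrm{KL}(q\|p)\le\chi/(1-\sqrt\chi)^2$. We can arrange $n/2+2\le K$ with $L=\pi\sqrt{2K/\nu}-O(\log K)$, which completes the proof. ∎

### A.6 Proof of Corollary 3.1

By Theorem 3.3, $\varepsilon_K^{-1/\nu}=K^{O(1)}r_K$, and $K\log(K/\varepsilon_K)\le K^2$ for large $K$. The tail bounds now follow from Theorem 3.2, whose lower bound does not involve $\tau$.

Take $m=\lceil C\sqrt K\log K\rceil$ with $C$ large. Theorem 3.3 gives $\varepsilon_{K-m}\ge2\varepsilon_K$ and $\varepsilon_K\ge2\varepsilon_{K+m}$. A run of at most $m$ non-effective integers ending at $K$ changes the error by a factor of at most $(1+2/K)^m=1+o(1)$. So the largest effective $K'\le K$ exceeds $K-m$, and $\varepsilon_{K'}=(1+o(1))\varepsilon_K$.

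Finally, the errors are positive and tend to zero, so minimizers of $\varepsilon_K+\lambda K$ tend to infinity as $\lambda\to0$. For such a minimizer,
$$\varepsilon_{K-1}-\varepsilon_K\ge\lambda\ge\frac{\varepsilon_K-\varepsilon_{K+m}}m\ge\frac{\varepsilon_K}{2m}\ge\frac{\varepsilon_K}K.\qquad∎$$

### A.7 Proof of Proposition 4.1

Integrating (7) and using $R(r)/d\le q(\|X\|_\infty>r)\le R(r)$ gives both inequalities. The index $\nu+d-1$ occurs by Proposition 2.1 and Theorem 3.1, applied to the independence copula.

For the other endpoint, let $I_n=(1-1/n,\,1-1/(n+1)]$ for $n\ge1$. Draw $N$ with $\Pr(N=n)=|I_n|$. Given $N$, draw $V_1,\dots,V_d$ independently and uniformly from $I_N$. Consider the laws of
$$X=(\sigma_1T(V_1),\dots,\sigma_dT(V_d)),$$
where the $\sigma_i$ are independent fair signs and $T:(0,1)\to[0,\infty)$ is nondecreasing. The choice $T(v)=v$ has finite KL, because $N$ has finite entropy. A minimizer $q$ exists by the argument of Proposition 2.1.

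This family is closed under applying $x\mapsto x+t\psi(x)$ to all coordinates at once, for odd $\psi$ and small $|t|$. So the sum of the $d$ derivatives in Definition 2.1 vanishes, and by exchangeability each one does. For even $\psi$ they vanish by sign symmetry. Hence $q$ is layer-stationary.

By Lemma A.1, $R$ is continuous and strictly decreasing, and $R(T(v))=d(1-v)$. Since $a(r)\ge\nu/(2d)$ for large $r$, the ratio of the values of $T$ at the endpoints of $I_n$ is eventually at most $(1+1/n)^{2d/\nu}$, which tends to one. Thus $X_i^2/(\nu+|X|^2)\to1/d$ uniformly on $\{|X_i|>r\}$ as $r\to\infty$. Equation (3) now gives $a(r)\to s/d-1=\nu/d$. ∎
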